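# Adaptive Designs and the Sample Complexity of Replicable Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator is replicable if two runs on independent data, with a shared random seed, return exactly the same output with high probability. When the design is fixed in advance, this requirement multiplies the cost of $d$-dimensional estimation by $d$. We determine how much of this penalty survives when design points are chosen adaptively. For every design set and every loss norm, the number of labels needed for accuracy $\varepsilon$ and replication probability $1-\rho$ is $d+V^2/(\varepsilon\rho)^2$, up to a factor $d^{o(1)}$ and powers of $\log(1/\rho)$. Here $V$ is an explicit volume ratio. For least squares on the sphere, adaptivity reduces the cost from order $d^2/(\varepsilon\rho)^2$ to $d^{1+o(1)}/(\varepsilon\rho)^2$, so the penalty in the dimension almost disappears. With $s$-sparse design points the penalty is essentially $d/s$. For every design set, all mean responses can be estimated replicably from $d^{2+o(1)}/(\varepsilon\rho)^2$ labels, and the exponent 2 is optimal. The main tool is a nested randomized rounding whose outcome can be located by a few adaptively chosen linear queries.

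## 1 Introduction

Consider a linear model with an unknown parameter $\theta\in\mathbb R^d$ and a compact design set $\mathcal A$ that spans $\mathbb R^d$. At time $t$ the learner selects $a_t\in\mathcal A$ and observes
$$Y_t=\langle a_t,\theta\rangle+\xi_t,\qquad \xi_t\ \text{i.i.d. } N(0,1).\tag{1}$$
The goal is an estimate $\hat\theta$ with $\|\hat\theta-\theta\|\le\varepsilon$ in a given norm. Following Impagliazzo et al. (2022), we also require *replicability*: a second run with the same seed and fresh noise must return the identical vector with probability at least $1-\rho$.

The standard method is to estimate $\theta$ much more accurately than needed and then round the estimate using a random partition of $\mathbb R^d$. In high dimension, a typical point of a cell of radius $\varepsilon$ lies within distance of order $\varepsilon/d$ of the boundary. Even with the best partitions (Kindler et al., 2008), the method therefore needs $d$ times as many observations as ordinary estimation. Bun et al. (2023) and Hopkins et al. (2024) proved that such a penalty is unavoidable for mean estimation.

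These lower bounds concern observations that are specified in advance. They leave open whether the penalty persists for a learner who decides what to measure next. Hopkins et al. (2024) used adaptive sampling to improve the running time and the expected dependence on $\rho$, but their cost remains quadratic in the dimension. There is some reason to expect no improvement, since without replicability an adaptive design does not improve the least squares rate on the sphere.

### 1.1 Our contributions

We answer this question for model (1), for all design sets and all norms, up to a subpolynomial factor. In this summary $\rho$ is at least inverse polynomial in $d$.

(i) The optimal number of labels is $d+V^2/(\varepsilon\rho)^2$ up to a factor $d^{o(1)}$, where $V$ is the volume ratio in (2) below (Theorem 8). The estimator uses $O(\sqrt{\log d})$ batches.

(ii) For least squares on the sphere, an adaptive replicable learner needs $d^{1+o(1)}/(\varepsilon\rho)^2$ labels, whereas every passive or non-adaptive one needs order $d^2/(\varepsilon\rho)^2$. We know of no earlier example in which adaptivity lowers the exponent of the dimension in the cost of replicability.

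(iii) With $s$-sparse design points the cost is $d^{2+o(1)}/(s\varepsilon^2\rho^2)$. In particular, adaptive sampling of single coordinates does not remove the penalty.

(iv) For every design set, replicable uniform prediction costs $d^{2+o(1)}/(\varepsilon\rho)^2$. This many labels also suffice to select a near-optimal arm replicably in any linear bandit.

(v) A Gaussian mean in the unit ball can be estimated replicably from $d^{2+o(1)}/(\alpha\varepsilon\rho)^2$ users, each of whom sends one $\alpha$-locally private bit.

Section 2 fixes the definitions. Section 3 constructs the rounding and the search that evaluates it. Section 4 states the upper and lower bounds, and Section 5 specializes them. Section 6 reviews earlier work and Section 7 concludes. The proofs of the general results are in the Appendix.

## 2 Preliminaries

Throughout, $d\ge2$, $\varepsilon>0$ and $0<\rho\le1/12$. We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector in $\mathbb R^d$, and $C$ for absolute constants.

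### 2.1 Adaptive replicable estimators

An estimator with budget $n$ has a seed $\omega$ that is independent of the noise. It chooses each $a_t$ as a measurable function of $\omega$ and the earlier labels. After at most $n$ labels it outputs $\hat\theta$. It is *non-adaptive* if the design points depend only on $\omega$.

**Definition.** An estimator is *$(\varepsilon,\rho)$-replicable* if, for every $\theta\in\mathbb R^d$,
$$\mathbb P(\|\hat\theta-\theta\|>\varepsilon)\le\rho\qquad\text{and}\qquad\mathbb P(\hat\theta\ne\hat\theta')\le\rho,$$
where $\hat\theta'$ comes from a second run with the same seed and independent noise. The smallest budget of such an estimator is denoted by $n^*$.

The two runs must agree on the output. They need not use the same design points.

### 2.2 Two geometric quantities

Let $\|\theta\|_{\mathcal A}=\max_{a\in\mathcal A}|\langle a,\theta\rangle|$. Let $B_{\mathcal A}$ be the unit ball of this norm and $B$ the unit ball of the loss norm. Define
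$$V=\sup_{1\le k\le d}\ \sup_{\dim E=k}\ k\left(\frac{\operatorname{vol}_k(B_{\mathcal A}\cap E)}{\operatorname{vol}_k(B\cap E)}\right)^{1/k},\tag{2}$$
where $E$ ranges over linear subspaces of $\mathbb R^d$.

The dual of $\|\cdot\|_{\mathcal A}$ is
$$\|c\|_{\mathcal A,*}=\min\Big\{\sum_q|c_q|:\ c=\sum_qc_qa^{(q)},\ a^{(q)}\in\mathcal A\Big\}.\tag{3}$$
By Carathéodory's theorem the minimum is attained with at most $d+1$ terms. We fix a measurable choice of such a representation and call its points $a^{(q)}$ the *atoms* of $c$. For an invertible matrix $M$ put
$$\ell_1(M)=\big(\mathbb E\|Mg\|_{\mathcal A,*}^2\big)^{1/2},\qquad\ell_2(M)=\big(\mathbb E\|M^{-\top}g\|^2\big)^{1/2},\qquad\Gamma=\min_M\ell_1(M)\ell_2(M).$$
The minimum exists because the product is continuous, scale invariant, and bounded below by a positive multiple of the condition number of $M$.

In the coordinates $M^\top\theta$, the quantity $\ell_1$ governs the cost of measuring a random direction, and $\ell_2$ governs the loss caused by an error in a random direction.

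We use the parameters
$$\Lambda=\Big\lceil8\log\frac{100d}\rho\Big\rceil,\qquad D=\exp\sqrt{\log d\,\log\Lambda},\qquad J=\Big\lceil\sqrt{\frac{\log d}{\log\Lambda}}\,\Big\rceil,\qquad b=\lceil d^{1/J}\rceil.$$
They satisfy
$$2\le b\le2D,\qquad\Lambda^J\le\Lambda D,\qquad J\le\min\{d,\Lambda\}.\tag{4}$$

## 3 Rounding with adaptive queries

### 3.1 Error decomposition

We construct a target $\theta^*$ that depends on $\theta$ and on the seed, but not on the noise. If
$$\mathbb P\big(\|\theta^*-\theta\|\le\varepsilon\ \text{ and }\ \hat\theta=\theta^*\big)\ge1-\rho/2,\tag{5}$$
then a union bound over the two runs shows that $\hat\theta$ is $(\varepsilon,\rho)$-replicable. We must therefore control the *rounding error* $\|\theta^*-\theta\|$ and the *search error* $\mathbb P(\hat\theta\neq\theta^*)$.

### 3.2 Rounding error

Arrange the coordinates in a tree. For $0\le j\le J$, the nodes of level $j$ are the consecutive blocks of length $b^j$ in $\{1,\dots,d\}$, where the last block may be shorter. Nodes of different levels are regarded as distinct. The leaves are the single coordinates, and level $J$ consists of the root. Each node has at most $b$ children, and there are at most $2d+J\le3d$ nodes. For a vector $z$ and a node $v$, let $z_v$ be the restriction of $z$ to $v$.

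For every non-leaf node $v$ and every $z\in\mathbb Z^v$, the seed contains an independent standard Gumbel variable $\gamma_v(z)$. This means that $e^{-\gamma_v(z)}$ is standard exponential. Put $T_j=\Lambda^{-j}$. Given $u\in\mathbb R^d$, define scores for a leaf $i$ and for a node $v$ of level $j\ge1$ by
$$S_i(z)=-\tfrac12(z-u_i)^2,\qquad S_v(z)=\sum_{w\text{ child of }v}S_w(z_w)+T_j\gamma_v(z).\tag{6}$$
For a node $v$ of level $j\geq0$ and $r\ge0$, the list of near-maximizers is
$$L_v(r)=\{z\in\mathbb Z^v:\ S_v(z)\ge\max S_v-rT_j\}.$$
The rounding of $u$ is the maximizer $z^*$ of the root score.

**Lemma 1 (Short nested lists).** *Fix $u\in\mathbb R^d$. Almost surely every score attains its maximum. With probability at least $1-\rho/5$, the following hold:*

*(a) every list $L_v(1)$ has at most $\Lambda$ elements;*

*(b) if $z\in L_v(1)$ and $w$ is a child of $v$, then $z_w\in L_w(1/2)$;*

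*(c) $L_{\rm root}(\rho/8)=\{z^*\}$;*

*(d) if $z\in L_v(1)$, then $|z_i-u_i|\le3/2$ for all $i\in v$.*

The perturbation at a node keeps its list short, however many near-ties its children produce. The next perturbation is $\Lambda$ times smaller, so it is unlikely to revive a discarded candidate.

We apply this rounding in random coordinates. Let $U$ be a Haar orthogonal matrix and let $\zeta$ be uniform on $[0,1)^d$. Both belong to the seed, and $U,\zeta,\gamma$ are independent. For an invertible $M$ set
$$u=(MU)^\top\theta+\zeta,\qquad\theta^*=M^{-\top}U(z^*-\zeta).\tag{7}$$
Let $\mathcal H$ consist of the coordinate vectors $e_1,\dots,e_d$ and all nonzero differences $z-z'$ with $z,z'$ in a common list $L_v(1)$. Differences are padded with zeros to lie in $\mathbb R^d$.

**Lemma 2 (Rounding error).** *For every $\theta$, with probability at least $1-\rho/4$, properties (a)–(d) hold and*
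$$\|\theta^*-\theta\|\le\tfrac32\Lambda\,\ell_2(M),\qquad\|MUh\|_{\mathcal A,*}\le\frac{\Lambda\,\ell_1(M)}{\sqrt d}\,|h|\quad\text{for all }h\in\mathcal H.\tag{8}$$

### 3.3 Search error

A *query* is a vector $h\in\mathbb R^d$. Its answer is *accurate* if it differs from $\langle h,u\rangle$ by at most
$$\tau=\frac{\rho\,T_J}{16b}.$$
By (6), the difference $S_w(z)-S_w(z')$ equals $\langle z-z',u_w\rangle$ plus a term that does not involve $u$. One query therefore compares two candidates, however many coordinates they have. The search proceeds as follows.

1. Query $e_1,\dots,e_d$ and call the answers $\hat u_i$. Put $\hat L_i=\{z\in\mathbb Z:|z-\hat u_i|\le5/4\}$.
2. For $j=1,\dots,J$, treat each node $v$ of level $j$ as follows. For each child $w$, choose a reference point $z_w^0\in\hat L_w$. Query $z-z_w^0$ for every other $z\in\hat L_w$. This gives an estimate $\hat\Delta_w(z)$ of $S_w(z)-S_w(z_w^0)$, with $\hat\Delta_w(z^0_w)=0$. On the set $\prod_w\hat L_w$ define
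$$\hat S_v(z)=\sum_w\hat\Delta_w(z_w)+T_j\gamma_v(z),\qquad\hat L_v=\{z:\hat S_v(z)\ge\max\hat S_v-\tfrac34T_j\}.$$
3. Return a maximizer $\hat z$ of $\hat S_{\rm root}$.

**Proposition 3 (Cost of the search).** *Suppose that (a)–(d) hold and all answers are accurate. Then $\hat z=z^*$. Moreover, all queries belong to $\mathcal H$, there are at most $4\Lambda d$ of them, and their squared lengths sum to at most $10J\Lambda d$.*

A level with blocks of length $b^j$ makes about $d/b^j$ queries of squared length about $b^j$, ignoring factors of $\Lambda$. Each level thus costs about as much as measuring every coordinate to accuracy $\tau$. The search measures a few directions far more precisely than the others, and it finds those directions as it moves up the tree.

## 4 Non-asymptotic sample complexity bounds

### 4.1 Upper bound

A query $h$ asks for $\langle MUh,\theta\rangle$, up to a known term. We answer it by sampling the atoms of $MUh$.

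**Theorem 4.** *For every design set and every norm, there is an $(\varepsilon,\rho)$-replicable estimator that uses at most $J+2$ batches and has budget at most*
$$5\Lambda d+C\Lambda^{10}D^4\,\frac{\Gamma^2}{\varepsilon^2\rho^2}.$$

The proof also applies to independent, centered, 1-sub-Gaussian noise.

### 4.2 Lower bound

The next lemma holds for any statistical experiment indexed by $\theta\in\mathbb R^d$.

**Lemma 5 (Packing).** *Let $\hat\theta$ be $(\varepsilon,\rho)$-replicable, let $E$ be a $k$-dimensional subspace, and let $\nu>0$. Suppose that for every seed $\omega$ there is a convex body $K_\omega\subset E$ such that:*

- *all the bodies $K_\omega$ lie in one bounded set;*
- *$\operatorname{vol}_k(K_\omega)\ge\nu^k\operatorname{vol}_k(\varepsilon B\cap E)$;*
- *given $\omega$, the laws of $\hat\theta$ under $\theta$ and $\theta'$ are within total variation distance $1/8$ whenever $\theta'-\theta\in K_\omega$.*

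*Then $k\nu\le12\rho$.*

**Theorem 6.** *For every design set and every norm,*
$$n^*\ge\max\Big\{d,\ \frac{V^2}{(48\varepsilon\rho)^2}\Big\}.$$

### 4.3 Matching the two bounds

The upper bound involves Gaussian averages and the lower bound involves volumes. The following comparison connects them.

**Theorem 7.** *For every design set and every norm, $\Gamma\le C\log^4(2d)\,V$.*

Since $\log(2d)\le\Lambda$, Theorems 4, 6 and 7 give the main result.

**Theorem 8 (Adaptive replicable sample complexity).** *For every design set and every norm,*
$$\frac1C\Big(d+\frac{V^2}{\varepsilon^2\rho^2}\Big)\ \le\ n^*\ \le\ C\Lambda^{18}e^{4\sqrt{\log d\,\log\Lambda}}\Big(d+\frac{V^2}{\varepsilon^2\rho^2}\Big).$$

The ratio of the two sides does not depend on the design set, the norm or $\varepsilon$. It is at most $Cd^{\kappa}\Lambda^{18+4/\kappa}$ for every $\kappa>0$. It is $d^{o(1)}$ whenever $\log\log(1/\rho)=o(\log d)$.

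## 5 Examples

In this section $\varepsilon\le1$ and $\log\log(1/\rho)=o(\log d)$. Table 1 summarizes the first three examples.

| Design set | Loss norm | Order of $V^2$ | $n^*$ |
|---|---|---|---|
| Sphere of radius $\sqrt d$ | Euclidean | $d$ | $d^{1+o(1)}/(\varepsilon\rho)^2$ |
| Its $s$-sparse points | Euclidean | $d^{2+o(1)}/s$ | $d^{2+o(1)}/(s\varepsilon^2\rho^2)$ |
| Arbitrary $\mathcal A$ | $\Vert\cdot\Vert_{\mathcal A}$ | $d^2$ | $d^{2+o(1)}/(\varepsilon\rho)^2$ |

*Table 1: Adaptive replicable sample complexity.*

### 5.1 Example 1: Least squares

Let $\mathcal A$ be the sphere of radius $\sqrt d$ and let the loss norm be Euclidean. Then $|\hat\theta-\theta|^2$ is the excess squared-loss risk for uniformly distributed covariates. Without replicability, the optimal number of labels has order $d/\varepsilon^2$.

Here $B_{\mathcal A}=d^{-1/2}B$, so $V=\sqrt d$. Theorem 8 gives
$$n^*=\frac{d^{1+o(1)}}{\varepsilon^2\rho^2}.$$

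Adaptivity is essential for this rate. Consider a non-adaptive design with Gram matrix $G=\sum_ta_ta_t^\top$, which may depend on the seed. Its trace is at most $nd$. Apply Lemma 5 with $E=\mathbb R^d$ and
$$K_\omega=\{x:x^\top(G+nI)x\le1/16\}.$$
The Kullback–Leibler divergence for a shift in $K_\omega$ is at most $1/32$, so Pinsker's inequality gives the total variation condition. Since $\det(G+nI)\le(2n)^d$, we may take $\nu=1/(4\varepsilon\sqrt{2n})$. Hence
$$n\ge\frac{d^2}{2(48\varepsilon\rho)^2}.$$
For a passive learner with i.i.d. uniform covariates, the divergence is $n|\theta-\theta'|^2/2$. The ball of radius $1/(4\sqrt n)$ then gives $n\ge d^2/(48\varepsilon\rho)^2$.

### 5.2 Example 2: Sparse design points

Keep the Euclidean loss, and allow only those points of the sphere that have at most $s$ nonzero entries.

Splitting a vector $c$ into $\lceil d/s\rceil$ blocks and applying the Cauchy–Schwarz inequality gives $\|c\|_{\mathcal A,*}\le\sqrt{2/s}\,|c|$. Taking $M=I$ shows that $\Gamma\le d\sqrt{2/s}$.

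In the other direction, $B_{\mathcal A}$ contains the cube $(ds)^{-1/2}[-1,1]^d$, while $\operatorname{vol}(B)^{1/d}\le\sqrt{2\pi e/d}$. Thus $V\ge d/(3\sqrt s)$. Theorems 4 and 6 give
$$n^*=\frac{d^{2+o(1)}}{s\,\varepsilon^2\rho^2}.$$
For $s=1$ the penalty $d$ persists under every adaptive rule.

### 5.3 Example 3: Uniform prediction and arm selection

Let $\mathcal A$ be arbitrary and take $\|\cdot\|=\|\cdot\|_{\mathcal A}$, so that every mean response must be estimated to within $\varepsilon$. All volume ratios in (2) equal one, so $V=d$ and
$$n^*=\frac{d^{2+o(1)}}{\varepsilon^2\rho^2}.$$
As in the theorem of Kiefer and Wolfowitz (1960), the answer depends on the design set only through its dimension. The case $\mathcal A=\{e_1,\dots,e_d\}$ is the Gaussian form of the $d$-coin problem, and the lower bound holds for adaptive allocations.

A maximizer of $\langle a,\hat\theta\rangle$ over $\mathcal A$, chosen by a fixed rule, is a replicable $2\varepsilon$-optimal arm. For worst-case action sets, order $d^2/\varepsilon^2$ samples are needed even without replicability (Wagenmaker et al., 2022).

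### 5.4 Example 4: Locally private mean estimation

Suppose that users hold independent vectors $X_t\sim N(\theta,I_d)$ with $|\theta|\le1$. Each user sends one $\alpha$-locally private bit, where $\alpha\le1$. Use the construction of Section 3 with Euclidean norms and $M=\mu I$, where $\mu=3\Lambda\sqrt d/(2\varepsilon)$. By (8), the rounding error is at most $\varepsilon$.

To answer a query $h$, put $c=\mu Uh$. Fresh users report the sign of $\langle c,X_t\rangle$, flipped with probability $1/(1+e^\alpha)$. The mean of this bit is $\tanh(\alpha/2)(2\Phi(x)-1)$, where $\Phi$ is the normal distribution function and $x=\langle c,\theta\rangle/|c|\in[-1,1]$. Its derivative in $x$ is at least $\alpha/5$ on this interval.

By Hoeffding's inequality, $\lceil25\Lambda|c|^2/(\alpha\tau)^2\rceil$ users give an accurate answer except with probability $2e^{-\Lambda/2}$. The union bound in Appendix B.4 then gives (5). By Proposition 3 and (4), the number of users can be capped at
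$$C\Lambda^7D^4\frac{d^2}{\alpha^2\varepsilon^2\rho^2}=\frac{d^{2+o(1)}}{\alpha^2\varepsilon^2\rho^2}.$$
Local privacy alone (Duchi and Rogers, 2019) and replicability alone (Hopkins et al., 2024) each raise the rate $d/\varepsilon^2$ by a factor $d$. With interaction, this factor is essentially paid once.

## 6 Related works

### 6.1 Replicable estimation and adaptive sampling

Impagliazzo et al. (2022) introduced replicability and the use of randomized rounding to achieve it. Bun et al. (2023) related it to privacy through correlated sampling, and Karbasi et al. (2023) studied the many-coin problem in reinforcement learning. Banihashem et al. (2026) obtained general composition bounds.

The closest work is Hopkins et al. (2024). They showed that non-adaptive replicable mean estimation is equivalent to tiling space with cells of small surface area, and they obtained nearly matching bounds. The non-adaptive lower bound in Example 1 is the regression form of their result.

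Esfandiari et al. (2023) and Deb and Banerjee (2026) studied regret in replicable bandits. The latter prove lower bounds for adaptively collected data from finitely many independent arms, and the coordinate case of Theorem 6 is in the same spirit. Replicable regret minimization requires the whole sequence of actions to replicate. Our search does not have this property, so we make no claim about regret.

Without replicability, the value of adaptive linear measurements was studied by Arias-Castro et al. (2013) and Maiti et al. (2026), among others.

### 6.2 Rounding and convex geometry

Rounding by shared random priorities goes back to Broder (1997), Holenstein (2007) and Kindler et al. (2008). Lemma 9 below is the standard link between Gumbel maxima and Poisson processes (see Maddison et al., 2014). Perturbations at several temperatures appear in nested logit models (McFadden, 1978) and in Ruelle's cascades (1987). Our construction places them on a tree of coordinate blocks, which makes the maximizer recoverable from inexpensive noisy queries.

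The sampling rule based on (3) is due to Elfving (1952). The pilot design in Appendix B.4 is a volumetric spanner (Hazan and Karnin, 2016), obtained by the exchange argument used by Bhaskara et al. (2023).

Lemma 5 follows the isoperimetric approach of Hopkins et al. (2024) and the use of the Brunn–Minkowski inequality for rounding by Vander Woude et al. (2023). Volume ratios play related roles in differential privacy (Hardt and Talwar, 2010) and in random partitions of normed spaces (Naor, 2024). Theorem 7 uses the extremal-position method of Lewis (1979) and Figiel and Tomczak-Jaegermann (1979), together with Pisier's $K$-convexity bound.

## 7 Conclusion

A single volume ratio determines the cost of replicable linear regression with an adaptive design, up to a subpolynomial factor. When arbitrary directions can be measured, replicability leaves the exponent of the dimension unchanged. When only coordinates can be measured, the known penalty remains.

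Two questions are not settled here. We do not know whether the factor $D^4$ can be replaced by a power of $\log d$. Also, our estimator is not polynomial-time: it examines up to $\Lambda^b$ candidates at a node, and for a general design set it must compute $M$ and the representations in (3).

## Appendix A. Auxiliary results

For a norm $N$ on $\mathbb R^d$ with dual norm $N^*$, put $\ell_N(A)=(\mathbb EN(Ag)^2)^{1/2}$. This is a norm on matrices, and $\ell_N(AO)=\ell_N(A)$ for orthogonal $O$. Every contraction is a convex combination of orthogonal matrices, so
$$\ell_N(AR)\le\|R\|_{\rm op}\,\ell_N(A).\tag{9}$$

We use the following published facts.

**(F1) Gaussian moment comparison** (de la Peña and Giné, 1999, Section 3.2). For $p\ge2$, we have $(\mathbb EN(g)^p)^{1/p}\le\sqrt{p-1}\,\ell_N(I)$.

**(F2) $K$-convexity** (Pisier, 1989, Chapters 2 and 3). There is $\kappa_d\le C\log(2d)$ such that, for every norm $N$ on $\mathbb R^d$ and every matrix $W$,
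$$\ell_{N^*}(W)\le\kappa_d\sup\{\operatorname{tr}(W^\top A):\ell_N(A)\le1\}.$$

**(F3) Volume inequalities** (Pisier, 1989, Chapter 1). Nonempty compact sets in $\mathbb R^k$ satisfy the Brunn–Minkowski inequality
$$\operatorname{vol}(A+K)^{1/k}\ge\operatorname{vol}(A)^{1/k}+\operatorname{vol}(K)^{1/k}.$$
Consequently, among parallel sections of a symmetric convex body, the central one has the largest volume. Let $\operatorname{vrad}(K)$ be the radius of the Euclidean ball with the same volume as $K$. Urysohn's inequality states that $\operatorname{vrad}(K)\le\mathbb E\max_{x\in K}\langle x,\sigma\rangle$, where $\sigma$ is uniform on the unit sphere.

We record one consequence of (F1). Let $\sigma$ be uniform on the unit sphere of $\mathbb R^d$. Then $\mathbb EN(\sigma)^p=\mathbb EN(g)^p/\mathbb E|g|^p$, and $\mathbb E|g|^p\ge d^{p/2}$ for $p\ge2$. Markov's inequality with $p=\Lambda$, together with $e\sqrt\Lambda\le\Lambda$, gives
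$$\mathbb P\big(N(\sigma)>\Lambda\,\ell_N(I)/\sqrt d\big)\le e^{-\Lambda}.\tag{10}$$

**Lemma 9.** *Let $(x_z)$ be a countable family of real numbers with $\sum_ze^{x_z}<\infty$, and let $\pi$ be the probability distribution proportional to $e^{x_z}$. Let $\gamma(z)$ be independent standard Gumbel variables. Then $x_z+\gamma(z)$ almost surely attains its maximum. The set $L(r)$ of indices within $r$ of the maximum satisfies*
$$\mathbb P(\#L(r)>m)\le(1-e^{-r})^m,\qquad\mathbb E\,\#L(r)\le e^r,\qquad\mathbb P(L(r)\cap F\ne\emptyset)\le e^r\pi(F)$$
*for every integer $m\ge1$ and every set $F$ of indices.*

*Proof.* The variables $t_z=e^{-\gamma(z)}/\pi(z)$ are independent exponentials with rates $\pi(z)$. They can be realized as the first arrival times of the labels in a unit-rate Poisson process whose points carry i.i.d. labels with law $\pi$.

Since $x_z+\gamma(z)$ equals a constant minus $\log t_z$, the label of the first point is the maximizer. If this point is at time $t_{\min}$, then $L(r)$ is the set of labels seen in $[t_{\min},e^rt_{\min}]$.

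Let $Q$ be the number of points in this interval. Given $t_{\min}$, the variable $Q-1$ is Poisson with mean $(e^r-1)t_{\min}$. Since $t_{\min}$ is standard exponential, $Q$ is geometric with $\mathbb P(Q>m)=(1-e^{-r})^m$ and $\mathbb EQ=e^r$. The first two claims follow from $\#L(r)\le Q$. The labels are independent of $Q$, so the expected number of these points with a label in $F$ is $e^r\pi(F)$. This gives the third claim. ∎

## Appendix B. Proofs of the main results

Put $\beta=\rho/(100d)$. We use repeatedly that
$$\Lambda\ge62,\qquad e^{-\Lambda}\le\beta^8,\qquad\Lambda^2\le e^{\Lambda/4}.$$

### B.1 Proof of Lemma 1

*Step 1.* We show by induction on the level that $S_v$ attains its maximum and that
$$\mathbb E\,\#L_v(r)\le3e^r\qquad\text{for all }r\ge0.\tag{11}$$
For a leaf, $-1/8\le\max S_i\le0$. Hence
$$\{z:(z-u_i)^2\le2r\}\subset L_i(r)\subset\{z:(z-u_i)^2\le2r+\tfrac14\}.\tag{12}$$
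This gives $\#L_i(r)\le2\sqrt{2r+1/4}+1\le2r+9/4\le3e^r$.

Now let $v$ have level $j\ge1$. For a child $w$, define the gap $\delta_w(z)=(\max S_w-S_w(z))/T_{j-1}$. We have $e^{-\Lambda\delta}=\int_\delta^\infty\Lambda e^{-\Lambda r}\,dr$. The induction hypothesis therefore gives, for $r_0\ge0$,
$$\mathbb E\sum_{z:\,\delta_w(z)\ge r_0}e^{-\Lambda\delta_w(z)}\le\int_{r_0}^\infty\Lambda e^{-\Lambda r}\,\mathbb E\,\#L_w(r)\,dr\le\frac{3\Lambda}{\Lambda-1}e^{-(\Lambda-1)r_0}.\tag{13}$$

Condition on the Gumbel variables below $v$. Then $S_v(z)/T_j=x_z+\gamma_v(z)$, where $e^{x_z}$ is proportional to $\prod_we^{-\Lambda\delta_w(z_w)}$. These weights are almost surely summable, by (13) with $r_0=0$. Lemma 9 applies and completes the induction.

*Step 2.* By (12), a leaf list $L_i(1)$ has at most four elements. By Lemma 9, property (a) fails with probability at most $3d(1-e^{-1})^\Lambda\le3d\beta$. Property (c) fails with probability at most $1-e^{-\rho/8}\le\rho/8$.

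*Step 3.* The distribution $\pi$ in Step 1 is a product over the children of $v$. The normalizing sum of each factor is at least one, because the maximizer has gap zero. Thus
$$\pi\{z:z_w\notin L_w(1/2)\}\le\sum_{z:\,\delta_w(z)\ge1/2}e^{-\Lambda\delta_w(z)}.$$
By Lemma 9 with $r=1$ and by (13), property (b) fails for a given child $w$ with probability at most
$$e\cdot\frac{3\Lambda}{\Lambda-1}e^{-(\Lambda-1)/2}\le15e^{-\Lambda/2}\le\beta.$$
There are at most $3d$ children in the tree. The total failure probability of (a)–(c) is therefore at most $6d\beta+\rho/8\le\rho/5$.

Finally, repeated use of (b) shows that $z\in L_v(1)$ implies $z_i\in L_i(1)$ for all $i\in v$. Property (d) then follows from (12). ∎

### B.2 Proof of Lemma 2

Write $u=m+f$ with $m\in\mathbb Z^d$ and $f\in[0,1)^d$. Given $U$, the vector $f$ is uniform, because of the shift $\zeta$. Given $(U,\zeta)$, the variables $\gamma'_v(z)=\gamma_v(m_v+z)$ are i.i.d. standard Gumbel. Hence $(f,\gamma')$ is independent of $U$.

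By (6), the functions $z\mapsto S_v(m_v+z)$ depend only on $(f,\gamma')$. So do the event in Lemma 1, the family $\mathcal H$ and the vector $z^*-u$.

Condition on $(f,\gamma')$, and suppose that (a)–(d) hold. Then $\#\mathcal H+1\le4\Lambda^2d$ and $|z^*-u|\le\frac32\sqrt d$. For each fixed $h\ne0$, the vector $Uh/|h|$ is uniform on the sphere. Apply (10) with $N(x)=\|Mx\|_{\mathcal A,*}$ to every $h\in\mathcal H$. Apply it also with $N(x)=\|M^{-\top}x\|$ to $h=z^*-u$, noting that
$$\theta^*-\theta=M^{-\top}U(z^*-u).$$
This shows that (8) fails with conditional probability at most $4\Lambda^2de^{-\Lambda}\le\rho/100$. Adding $\rho/5$ from Lemma 1 proves the claim. ∎

### B.3 Proof of Proposition 3

We show by induction that every node satisfies
$$L_v(1/2)\subset\hat L_v\subset L_v(1).\tag{14}$$
For a leaf we have $|\hat u_i-u_i|\le\tau\le1/8$. Then (14) follows from (12), because $\sqrt{5/4}+1/8\le5/4$ and $(5/4+1/8)^2\le2$.

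Let $v$ have level $j\ge1$. By (b) and the induction hypothesis, $\prod_w\hat L_w$ contains $L_v(1)$, and in particular it contains the maximizer of $S_v$. On this product set, $\hat S_v$ differs from $S_v-\sum_wS_w(z_w^0)$ by at most $b\tau$. Consequently
$$\big|(\max\hat S_v-\hat S_v(z))-(\max S_v-S_v(z))\big|\le2b\tau=\rho T_J/8\le T_j/4.$$
This proves (14) for $v$. At the root, the same inequality gives $\hat z\in L_{\rm root}(\rho/8)$. Hence $\hat z=z^*$ by (c).

By (14), every query belongs to $\mathcal H$. By (a), there are at most $d+3d\Lambda\le4\Lambda d$ queries. By (d), a query supported on a node $w$ has squared length at most $9\,\#w$. The nodes of one level partition the coordinates, so each of the $J$ passes in step 2 contributes at most $9\Lambda d$ to the sum of squared lengths. Step 1 contributes $d$. ∎

### B.4 Proof of Theorem 4

Take $M$ attaining $\Gamma$, and scale it so that $\frac32\Lambda\ell_2(M)=\varepsilon$. Then $\ell_1(M)=3\Lambda\Gamma/(2\varepsilon)$.

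*Step 1: a pilot estimate.* Choose $a_1,\dots,a_{2d}\in\mathcal A$ to maximize the determinant of $G=\sum_ia_ia_i^\top$. The matrix $G$ is invertible because $\mathcal A$ spans $\mathbb R^d$. The numbers $a_i^\top G^{-1}a_i$ sum to $d$, so one of them is at most $1/2$. Replacing this $a_i$ by $a\in\mathcal A$ multiplies the determinant by
$$(1-a_i^\top G^{-1}a_i)(1+a^\top G^{-1}a)+(a^\top G^{-1}a_i)^2.$$
By maximality this factor is at most one. Hence $a^\top G^{-1}a\le1$ for all $a\in\mathcal A$.

Label these $2d$ points and let $\theta_0$ be the least squares estimate. For every fixed $a\in\mathcal A$,
$$\mathbb P\big(|\langle a,\theta-\theta_0\rangle|>\sqrt\Lambda\big)\le2e^{-\Lambda/2}.\tag{15}$$

*Step 2: answering a query.* Given $h$, put $c=MUh$ and $\lambda=\|c\|_{\mathcal A,*}$. Then $\langle h,u\rangle=\langle c,\theta\rangle+\langle h,\zeta\rangle$. Let $c=\sum_qc_qa^{(q)}$ be the representation in (3), and put $m=\lceil2\Lambda^2\lambda^2/\tau^2\rceil$.

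Using a fresh part of the seed, draw independent indices $q_1,\dots,q_m$ with probabilities $|c_q|/\lambda$. Obtain a label $Y_t$ at each $a^{(q_t)}$, and answer
$$\langle h,\zeta\rangle+\langle c,\theta_0\rangle+\frac\lambda m\sum_{t=1}^m\operatorname{sign}(c_{q_t})\big(Y_t-\langle a^{(q_t)},\theta_0\rangle\big).$$
Given the past, this answer has mean $\langle h,u\rangle$.

Suppose that $|\langle a,\theta-\theta_0\rangle|\le\sqrt\Lambda$ for all atoms $a$ of $c$. Each summand is then a term bounded by $\sqrt\Lambda$ plus a noise term. After centering, it is sub-Gaussian with variance proxy $\Lambda+1\le2\Lambda$. The answer is therefore inaccurate with conditional probability at most
$$2\exp\Big(-\frac{m\tau^2}{4\Lambda\lambda^2}\Big)\le2e^{-\Lambda/2}.\tag{16}$$

*Step 3: correctness.* Run the search with these answers and output $\hat\theta=M^{-\top}U(\hat z-\zeta)$. Condition on $(U,\zeta,\gamma)$, and suppose that the event of Lemma 2 holds.

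The vectors $MUh$ with $h\in\mathcal H$ are now fixed, and they have at most $8\Lambda^2d^2$ atoms in total. By (15), the pilot estimate is within $\sqrt\Lambda$ at all of these atoms, except with probability
$$16\Lambda^2d^2e^{-\Lambda/2}\le16d^2\beta^2\le\rho/100.$$

Up to and including the first inaccurate answer, the queries coincide with those of some execution in which all answers are accurate. By Proposition 3, these queries lie in $\mathcal H$ and number at most $4\Lambda d$. On the pilot event, (16) thus bounds the probability of any inaccurate answer by $8\Lambda de^{-\Lambda/2}\le\rho/100$.

If no answer is inaccurate, then $\hat\theta=\theta^*$. The total failure probability is at most $\rho/4+\rho/50\le\rho/2$, which proves (5).

*Step 4: the budget.* On the event just considered, (8) and Proposition 3 bound the number of labels by
$$2d+4\Lambda d+\frac{2\Lambda^2}{\tau^2}\cdot\frac{\Lambda^2\ell_1(M)^2}d\cdot10J\Lambda d\ \le\ 5\Lambda d+\frac{45J\Lambda^7\Gamma^2}{\varepsilon^2\tau^2}.$$
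By (4), we have $J\le\Lambda$ and $\tau^{-2}=256\,b^2\Lambda^{2J}/\rho^2\le1024\,\Lambda^2D^4/\rho^2$. This gives the stated bound.

If a run would exceed this bound, we stop it and output zero. This does not affect the event above. The batches are the pilot, step 1 of the search, and the $J$ passes of step 2. ∎

### B.5 Proof of Lemma 5

Fix a seed $\omega$. For $y\in\mathbb R^d$ let $p_y(\theta)=\mathbb P_\theta(\hat\theta=y\mid\omega)$, and define
$$A_y=\{\theta\in E:\ p_y(\theta)\ge3/4,\ \|y-\theta\|\le\varepsilon\}.$$
On $A_y+K_\omega$ we have $p_y\ge5/8$. Hence the sets $A_y+K_\omega$ are pairwise disjoint.

Let $\Omega_R$ be the Euclidean ball of radius $R$ in $E$, and choose $R_0$ so that $K_\omega\subset\Omega_{R_0}$ for all $\omega$. The sets $(A_y\cap\Omega_R)+K_\omega$ are disjoint subsets of $\Omega_{R+R_0}$. Each nonempty one contains a translate of $K_\omega$, so only finitely many are nonempty.

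Since $A_y\subset(y+\varepsilon B)\cap E$, fact (F3) gives $\operatorname{vol}_k(A_y)\le\operatorname{vol}_k(\varepsilon B\cap E)$. For every nonempty compact $A\subset A_y\cap\Omega_R$, the Brunn–Minkowski inequality then gives $\operatorname{vol}_k(A+K_\omega)\ge(1+\nu)^k\operatorname{vol}_k(A)$. By inner regularity and summation over $y$,
$$(1+\nu)^k\operatorname{vol}_k\Big(\Omega_R\cap\bigcup_yA_y\Big)\le\operatorname{vol}_k(\Omega_{R+R_0}).\tag{17}$$

Now fix $\theta\in E$ and let the seed vary. If every $p_y(\theta)$ is below $3/4$, two runs disagree with conditional probability at least $1/4$. Such seeds therefore have probability at most $4\rho$. If $p_y(\theta)\ge3/4$ for some $y$ with $\|y-\theta\|>\varepsilon$, the estimator errs with conditional probability at least $3/4$. Such seeds have probability at most $4\rho/3$. Thus $\theta\in\bigcup_yA_y$ with probability at least $1-6\rho$.

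Take expectations in (17) and let $R\to\infty$. This gives $(1-6\rho)(1+\nu)^k\le1$. Hence $k\nu\le6\rho/(1-6\rho)\le12\rho$. ∎

### B.6 Proof of Theorem 6

Suppose first that $n<d$. Give $\theta$ the prior $N(0,R^2I)$. Given the seed and the data, the posterior is Gaussian with precision matrix $R^{-2}I+\sum_ta_ta_t^\top$, also when the design is adaptive. It has variance $R^2$ in some direction. Every translate of $\varepsilon B$ therefore has posterior probability $O(1/R)$, uniformly in the data. For large $R$ this contradicts accuracy, so $n\ge d$.

Next fix the seed. By the chain rule, the Kullback–Leibler divergence between the transcripts under $\theta$ and $\theta'$ is
$$\frac12\,\mathbb E_\theta\sum_t\langle a_t,\theta-\theta'\rangle^2\le\frac n2\|\theta-\theta'\|_{\mathcal A}^2.$$
By Pinsker's inequality, their total variation distance is at most $1/8$ when $\|\theta-\theta'\|_{\mathcal A}\le1/(4\sqrt n)$.

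Apply Lemma 5 with $K_\omega=(B_{\mathcal A}\cap E)/(4\sqrt n)$, and take the supremum over $E$. This gives $V/(4\varepsilon\sqrt n)\le12\rho$, as required. ∎

### B.7 Proof of Theorem 7

*Step 1: the optimal position.* Let $M$ attain $\Gamma$. Put $N_1(x)=\|Mx\|_{\mathcal A,*}$ and $N_2(x)=\|M^{-\top}x\|$. Then $N_1^*(x)=\|M^{-\top}x\|_{\mathcal A}$. The unit balls of $N_1^*$ and $N_2$ are thus
$$K_1=M^\top B_{\mathcal A},\qquad K_2=M^\top B.$$
The quantity (2) is unchanged if $B_{\mathcal A}$ and $B$ are replaced by $K_1$ and $K_2$. Also, the function $A\mapsto\ell_{N_1}(A)\,\ell_{N_2}(A^{-\top})$ has its minimum $\Gamma$ at $A=I$.

*Step 2: a common gradient.* For invertible $A$, the number $\ell_{N_i}(A)^2$ is the integral of $N_i^2$ against the $N(0,AA^\top)$ density. It is therefore smooth in $A$. Let $W_i$ be the gradient of $\log\ell_{N_i}$ at $I$.

The norm $\ell_{N_i}$ is constant on the orthogonal group, so $W_i$ is symmetric. Stationarity at $A=I$ gives $W_1=W_2^\top$. We denote the common matrix by $W$. Since $\ell_{N_i}$ is a norm,
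$$\operatorname{tr}W=1,\qquad\operatorname{tr}(WA)\le\ell_{N_i}(A)/\ell_{N_i}(I)\quad\text{for all }A.$$
Fact (F2) now gives $\ell_{N_i^*}(W)\le\kappa_d/\ell_{N_i}(I)$ for $i=1,2$.

*Step 3: choice of a subspace.* Let $w_1\ge\dots\ge w_d$ be the eigenvalues of $W$, and let $H=\sum_{k\le d}1/k$. The eigenvalues sum to one, so $w_k\ge1/(kH)$ for some $k$. Let $E$ be the span of the first $k$ eigenvectors, and let $P$ be the orthogonal projection onto $E$.

We can write $P=WR$ with $\|R\|_{\rm op}\le kH$. By (9),
$$m_i:=\ell_{N_i^*}(P)\le\frac{kH\kappa_d}{\ell_{N_i}(I)},\qquad i=1,2.$$

*Step 4: volumes.* Let $\sigma$ be uniform on the unit sphere of $E$, so that $\mathbb EN_i^*(\sigma)^2=m_i^2/k$. Integration in polar coordinates and Jensen's inequality give
$$\operatorname{vrad}(K_1\cap E)=\big(\mathbb EN_1^*(\sigma)^{-k}\big)^{1/k}\ge\frac{\sqrt k}{m_1}.$$
Urysohn's inequality gives
$$\operatorname{vrad}(K_2\cap E)\le\mathbb EN_2^*(\sigma)\le\frac{m_2}{\sqrt k}.$$
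Therefore
$$V\ge k\,\frac{\operatorname{vrad}(K_1\cap E)}{\operatorname{vrad}(K_2\cap E)}\ge\frac{k^2}{m_1m_2}\ge\frac{\ell_{N_1}(I)\,\ell_{N_2}(I)}{(H\kappa_d)^2}=\frac\Gamma{(H\kappa_d)^2}.$$
Since $H\kappa_d\le C\log^2(2d)$, the theorem follows. ∎
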